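# Dynamic versus steady-state clustering errors in reversible networks of passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering reduces a network of identical linear passive subsystems by merging vertices. This paper asks how much the dynamics can amplify the error that clustering makes in steady state. For connected reversible (e.g., undirected) networks, the largest $\mathcal H_\infty$ error between two vertices is shown to be at most a universal constant times the largest steady-state error of an associated network of first-order subsystems. The constant, which is not evaluated, is independent of the graph, the weights, the partition and the subsystems. If the subsystems are not asymptotically stable, the error is equivalent, up to universal constants, to the largest drop in effective resistance caused by the clustering. For such subsystems on trees with connected clusters, this determines the error within a factor 4, and a clustering within a factor 4 of the best one can be found in polynomial time.

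## I. Introduction

Thermal models of buildings, electrical circuits and multi-agent systems consist of many similar subsystems that interact diffusively. Clustering simplifies such a network while retaining its physical meaning. It is hard, however, to tell from a partition how accurate the reduced model will be.

Besselink, Sandberg and Johansson [2] cluster identical passive subsystems on a tree, using passivity to separate the interconnection from the subsystem dynamics. In [3], they bound the $\mathcal H_\infty$ error by a sum over the contracted edges, computed from diagonal edge Gramians. Other upper bounds, and exact errors for almost equitable partitions, are given in [7], [8]; see [5] for a survey. Closest to the present question, Leiter and Zelazo [11] show that the $\mathcal H_\infty$ error of a projection equals its steady-state error if three factors of the error system are positively dominated. For clustering, this equality can fail (Section VI-B). Related limit theorems concern converging resistance metrics [6] and growing weights inside clusters [10]. None of these results gives matching upper and lower bounds for arbitrary partitions.

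The question studied here is whether the separation in [2] can be pushed so far that only a *static* problem remains. For reversible networks, with errors maximized over pairs of vertices, the answer is affirmative. Theorem 7 bounds the $\mathcal H_\infty$ error by a universal multiple of a steady-state error, for every connected graph and every partition. It gives a matching lower bound for subsystems that are not asymptotically stable, and for a class of stable ones that includes the room model of [2].

The proof has two ingredients. First, passivity reduces the problem to the resolvent of the Laplacian. Second, the vectors that are constant on clusters are closed under *nonlinear* entrywise operations. This allows the rapidly twisting maps of Nash [12] to be used to approximate the resolvent. The second ingredient is essential, since the bound is false for general Galerkin projections.

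Section II states the problem and Section III introduces the static error. The universal bound is proven in Section IV, and trees are treated in Section V. Sections VI and VII contain examples and conclusions.

*Notation.* The imaginary unit is $\iota$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones. The norm $\|\cdot\|_\infty$ is the supremum of the spectral norm over the open right-half plane. Maps on $\mathbb C$ are differentiated as maps on $\mathbb R^2$, with derivative $D\Psi(\zeta)[\,\cdot\,]$. Finally, $a\lesssim b$ means that $a\le cb$ for a universal constant $c$.

## II. Problem setting

Consider $n$ identical passive subsystems with minimal realization
$$\dot x_i=Ax_i+Bv_i,\quad z_i=Cx_i,\qquad A=(J-R)Q,\quad C=B^{\mathrm T}Q,\tag{1}$$
where $Q\succ0$, $R\succcurlyeq0$ and $J=-J^{\mathrm T}$. They are coupled to each other and to external inputs $u_i$ by
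$$m_iv_i=\sum_j w_{ij}(z_j-z_i)+u_i .\tag{2}$$
The following is assumed throughout, except in Section VI-D.

**Assumption 1.** The network is reversible, i.e., $m_i>0$ and $w_{ij}=w_{ji}\ge0$, and its graph is connected.

This covers all connected undirected networks. It also covers the directed trees of [2] in which every edge is present in both directions, as the $m_i$ can then be chosen edge by edge.

Let $M=\operatorname{diag}\{m_i\}$ and let $L$ be the Laplacian of the weights $w_{ij}$. A partition of the vertices is described by the matrix $V$ whose columns are the indicator vectors of the clusters. With $\hat M=V^{\mathrm T}MV$ and $\hat L=V^{\mathrm T}LV$, the clustered network is
$$(\hat M\otimes I)\dot{\hat x}=(\hat M\otimes A-\hat L\otimes BC)\hat x+(V^{\mathrm T}\otimes B)u,\qquad \hat z=(V\otimes C)\hat x.\tag{3}$$
One step of the procedure in [2] averages two adjacent vertices in the ratio $m_i:m_j$, so repeated steps yield exactly (3).

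Let $T_{ij}$ and $\hat T_{ij}$ be the transfer functions from $u_j$ to $z_i$ and to $\hat z_i$. The objective is to estimate the *clustering error*
$$\mathcal E=\max_{i,j}\|T_{ij}-\hat T_{ij}\|_\infty .$$
If an input and an output are distributed over the vertices with weight vectors $g$ and $h$, their error is at most $\|g\|_1\|h\|_1\mathcal E$.

## III. Static error and effective resistance

Introduce
$$Z(\lambda)=(\lambda M+L)^{-1},\quad \hat Z(\lambda)=V(\lambda\hat M+\hat L)^{-1}V^{\mathrm T},\quad \Delta=Z-\hat Z.\tag{4}$$
The poles of $Z$ and $\hat Z$ are simple, real and nonpositive, and both have residue $\mathbf 1\mathbf 1^{\mathrm T}/\mathbf 1^{\mathrm T}M\mathbf 1$ at zero. Hence $\Delta$ is analytic on the closed right-half plane and vanishes at infinity.

For $\sigma>0$ and $K=L+\sigma M$, the matrix
$$\Delta(\sigma)K=I-V(V^{\mathrm T}KV)^{-1}V^{\mathrm T}K\tag{5}$$
is the $K$-orthogonal projection with kernel $\operatorname{im}V$. Thus $\Delta(\sigma)=\Delta(\sigma)K\Delta(\sigma)\succcurlyeq0$, and $\Delta(0)\succcurlyeq0$ by continuity.

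**Definition 1.** The *static error* at $\sigma\ge0$ and the *resistance drop* are
$$\rho(\sigma)=\max_i\Delta_{ii}(\sigma)=\max_{i,j}|\Delta_{ij}(\sigma)|,\qquad \delta=\max_{i,j}\,(\Omega_{ij}-\hat\Omega_{ij}).$$
Here, $\Omega_{ij}$ and $\hat\Omega_{ij}$ are the effective resistances between $i$ and $j$, for the conductances $w_{ij}$, before and after each cluster is short-circuited.

Thus $\rho(\sigma)$ is the largest steady-state error for the subsystems $\dot x_i=-\sigma x_i+v_i$, $z_i=x_i$.

**Lemma 1.** $\delta/4\le\rho(0)\le\delta$.

*Proof.* Write $\Delta(0)$ as the Gram matrix of vectors $g_i$. Letting $\sigma\to0$ in $(e_i-e_j)^{\mathrm T}\Delta(\sigma)(e_i-e_j)$ gives $|g_i-g_j|^2=\Omega_{ij}-\hat\Omega_{ij}$, so these vectors form a set of diameter $\sqrt\delta$. Since $ZM\mathbf 1=\hat ZM\mathbf 1=\mathbf 1/\lambda$, it holds that $\sum_im_ig_i=0$. The origin therefore lies in their convex hull, and $\sqrt\delta/2\le\max_i|g_i|\le\sqrt\delta$. ∎

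The next lemma is a frequency-domain version of the separation in [2].

**Lemma 2.** Let $\sigma\ge0$ satisfy $R\succcurlyeq\sigma BB^{\mathrm T}$. Then
$$\mathcal E\le\max_{i,j}\,\sup_{\omega>0}|\Delta_{ij}(\sigma+\iota\omega)|.$$
If, in addition, $A+\sigma BC$ has an eigenvalue on the imaginary axis, then $\mathcal E\ge\rho(\sigma)$.

*Proof.* The system $(A+\sigma BC,B,C)$ is minimal and of the form (1), so its transfer function $F$ is positive real. Diagonalizing the pencil $(L,M)$ gives real vectors $a_k$ with
$$Z(\lambda)=\sum_k\frac{a_ka_k^{\mathrm T}}{\lambda+\lambda_k},\qquad T=\sum_ka_ka_k^{\mathrm T}\otimes F\big(I+(\sigma+\lambda_k)F\big)^{-1},$$
and similarly for $\hat Z$ and $\hat T$. Therefore $T_{ij}(s)-\hat T_{ij}(s)=\psi_{ij}(F(s))$, where $\psi_{ij}(\zeta)=\Delta_{ij}(\sigma+1/\zeta)$.

Von Neumann's inequality [13] states that $\|\psi(F)\|\le\sup_{\operatorname{Re}\zeta>0}|\psi(\zeta)|$ whenever $F+F^*\succcurlyeq0$ and $\psi$ is rational and bounded on the right-half plane. With the maximum principle and conjugate symmetry, this proves the upper bound.

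Under the additional hypothesis, minimality implies that $F$ has a pole on the imaginary axis. By positive realness, this pole is simple and its residue is nonzero and positive semidefinite. As $s$ approaches it from the right, the trace of $F(s)$ tends to infinity, and so does an eigenvalue $\zeta(s)$. Then $\mathcal E\ge|\psi_{ii}(\zeta(s))|\to\Delta_{ii}(\sigma)$ for every $i$. ∎

## IV. A universal error bound

Fix $\sigma>0$, $\omega>0$ and a vertex $r$, and write $K=L+\sigma M$ and $\rho=\rho(\sigma)$. It may be assumed that $\rho>0$, since otherwise $V$ is square and $\Delta=0$. The vector $\phi=Z(\sigma+\iota\omega)e_r$ satisfies
$$K\phi=e_r-\iota\omega M\phi .\tag{6}$$
The main task is to show that $\phi$ is close to $\operatorname{im}V$.

### A. Functions on the metric graph

To make the chain rule available, edges are replaced by intervals. Vertices $i$ and $j$ are joined by an interval of length $1/w_{ij}$ whenever $w_{ij}>0$. Each vertex $i$ is also joined to a new ground vertex by an interval of length $1/(\sigma m_i)$. The resulting space is called $\Gamma$, and primes denote derivatives along its arbitrarily oriented intervals.

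Unless stated otherwise, functions on $\Gamma$ are Lipschitz and vanish at the ground. Vectors in $\mathbb C^n$ are identified with functions that are affine on each interval. For affine $g$ and any function $h$,
$$\int\bar h'g'=\sum_i\bar h_i(Kg)_i .\tag{7}$$
If $\Psi:\mathbb C\to\mathbb C$ is smooth with $\Psi(0)=0$ and $D\Psi(0)=0$, integration by parts on each interval gives
$$\int\bar h'\,\Psi(\phi)'=\sum_i\bar h_i\,D\Psi(\phi_i)[(K\phi)_i]-\int\bar h\,\Psi(\phi)''.\tag{8}$$
As $D\Psi(0)=0$, (8) also holds if $h$ does not vanish at the ground.

A function is called *clustered* if it takes a single value on the vertices of each cluster. For scalar- or vector-valued $g$, define
$$\|g\|_E^2=\int|g'|^2,\qquad N(g)=\inf\{\|g-y\|_E: y\text{ clustered}\}.$$

**Lemma 3.** For every $g$ there is an affine $f$ such that $g-f$ is clustered, $\|f\|_E=N(g)$ and $|f|\le\sqrt\rho\,N(g)$ on $\Gamma$. Moreover, for $\Psi$ as in (8),
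$$N(\Psi(\phi))\le\sqrt\rho\,\Big(\sum_i\big|D\Psi(\phi_i)[(K\phi)_i]\big|+\int|\Psi(\phi)''|\Big).\tag{9}$$

*Proof.* It suffices to consider scalar $g$, as the squared quantities add over components. Let $f$ be the projection (5) of the vector of vertex values of $g$. Then $g-f$ is clustered and, by (7), $\int\bar f'y'=0$ for all clustered $y$. Hence $\|f\|_E^2=N(g)^2=\int\bar f'g'$. From $f=\Delta(\sigma)Kf$ and the Cauchy–Schwarz inequality,
$$|f_i|^2\le\Delta_{ii}(\sigma)\,f^*Kf\le\rho N(g)^2 .$$
For $g=\Psi(\phi)$, taking $h=f$ in (8) now gives (9). ∎

### B. Estimates for the modulus and the phase

Where $\phi\ne0$, write locally $\phi=pe^{\iota\theta}$ with $p=|\phi|$, and let $q=p\theta'$. Then $\phi'=e^{\iota\theta}(p'+\iota q)$, and $\phi''=0$ gives
$$p''=q^2/p,\qquad q'=-p'q/p.\tag{10}$$
On each interval, $\phi$ either vanishes identically or has at most one zero. Its zero set is omitted from the integrals below.

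The modulus is treated by the regularization used for Kato's inequality [9], which yields truncation estimates like those in [4]. Let $S_t(\zeta)=\sqrt{t^2+|\zeta|^2}-t$.

**Lemma 4.** For all $t>0$,
$$\int_{p\le t}|\phi'|^2\le3t,\qquad\int\frac{q^2}{p}\le1,\qquad N(S_t(\phi))\le2\sqrt\rho .$$

*Proof.* It holds that $\|DS_t\|\le1$ and $DS_t(\zeta)[\iota\zeta]=0$. By (6), the term $DS_t(\phi_i)[(K\phi)_i]$ thus vanishes for $i\ne r$ and has modulus at most 1 for $i=r$. Furthermore,
$$S_t(\phi)''=\frac{q^2}{(t^2+p^2)^{1/2}}+\frac{t^2p'^2}{(t^2+p^2)^{3/2}}\ge0 .$$
Taking $h=1$ in (8) shows that the integral of this expression is at most 1. The three claims follow by restricting to $p\le t$, by letting $t\to0$, and by (9), respectively. ∎

The phase is treated on each dyadic level of the modulus. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, such that $\sum_{k\in\mathbb Z}\chi(2^{-k}t)^2=1$ for $t>0$. For a scale $\tau>0$, set
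$$\chi_k(t)=\chi\Big(\frac{t}{2^k\tau}\Big),\quad \Gamma_k=\{2^{k-1}\tau<p<2^{k+1}\tau\},\quad \alpha_k=1_{\{r\in\Gamma_k\}}+\int_{\Gamma_k}\frac{q^2}{p}.$$
Each point lies in at most two of the sets $\Gamma_k$. Lemma 4 and the Cauchy–Schwarz inequality therefore give
$$\sum_k\alpha_k\le4,\qquad\int_{\Gamma_k}\frac{p'^2}{p}\le12,\qquad\int_{\Gamma_k}\frac{|p'q|}{p}\le\sqrt{12\alpha_k}.\tag{11}$$

**Lemma 5.** For all $\tau>0$ and $k\in\mathbb Z$,
$$\omega\sum_im_ip_i\chi_k(p_i)\lesssim\sqrt{\alpha_k}.\tag{12}$$
Moreover, for any integer $\nu\ge1$, the smooth map $G_{k,\nu}(te^{\iota\theta})=\nu^{-1}t\chi_k(t)e^{\iota\nu\theta}$ satisfies
$$\|DG_{k,\nu}\|\lesssim1,\qquad N(G_{k,\nu}(\phi))\lesssim\sqrt\rho\,(\nu^{-1}+\nu\alpha_k).\tag{13}$$

*Proof.* Here, dots denote derivatives with respect to $t$. Apply (7) with $g=\phi$ and $h=\chi_k(p)\phi$, substitute (6), and take imaginary parts. This gives
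$$\omega\sum_im_ip_i^2\chi_k(p_i)\le p_r\chi_k(p_r)+\int p\,|\dot\chi_k(p)|\,|p'q| .$$
On $\Gamma_k$, $p$ is within a factor 2 of $2^k\tau$ and $p|\dot\chi_k(p)|\lesssim1$. Dividing by $2^k\tau$ and using (11) proves (12).

Next, let $\eta(t)=t\chi_k(t)$, so that $|\dot\eta|\lesssim1$ and $|\ddot\eta(t)|\lesssim1/t$. For real $a$ and $b$,
$$DG_{k,\nu}(te^{\iota\theta})[e^{\iota\theta}(a+\iota b)]=e^{\iota\nu\theta}\big(\nu^{-1}\dot\eta(t)a+\iota\chi_k(t)b\big).\tag{14}$$
This bounds the derivative. With (6) and (12), it also shows that the sum over vertices in (9) is $\lesssim\sqrt{\alpha_k}$. Differentiating once more and using (10),
$$G_{k,\nu}(\phi)''=e^{\iota\nu\theta}\Big(\frac{\ddot\eta(p)}{\nu}p'^2+\Big(\frac{\dot\eta(p)}{\nu}-\nu\chi_k(p)\Big)\frac{q^2}{p}+2\iota\dot\chi_k(p)\,p'q\Big).$$
By (11), the integral of its modulus is $\lesssim\nu^{-1}+\nu\alpha_k+\sqrt{\alpha_k}$. Since $\sqrt{\alpha_k}\le\nu^{-1}+\nu\alpha_k$, (9) yields (13). ∎

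The maps $G_{k,\nu}$ are twists as in [12]: their amplitude decreases with $\nu$, but their sensitivity to the phase does not.

### C. Approximation by clustered functions

A clustered approximation of $\phi$ is now recovered from those of its twists by one Newton step. Let $\Phi(\zeta)=\gamma(|\zeta|/\tau)\zeta$, where $\gamma$ is a fixed smooth function with values in $[0,1]$ that equals 0 on $[0,2]$ and 1 on $[3,\infty)$.

**Lemma 6.** $N(\phi)\lesssim\sqrt\rho$.

*Proof.* Write $N=N(\phi)$ and $\varepsilon=\sqrt\rho\,N+\rho$. By Lemma 3, $\phi=y+f$ with $y$ clustered, $\|f\|_E=N$ and $|f|\le\varepsilon$. Let $\tau\ge\varepsilon$; its value is chosen at the end.

First, the twists are selected. For $k\ge0$, put
$$a_k=\alpha_k+2^{-k/2},\qquad \nu_k=\lceil a_k^{-1/2}\rceil .$$
Then $\sum_ka_k\lesssim1$, $\nu_k\le2^{1+k/4}$ and $\nu_k^{-1}+\nu_k\alpha_k\lesssim\sqrt{a_k}$. Consider the map
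$$G=(S_\tau,G_{0,\nu_0},G_{1,\nu_1},\dots),$$
with the Euclidean norm on its range. Only finitely many components are nonzero on any bounded set. At most three have a nonzero derivative at any point, so $\|DG\|\lesssim1$. By Lemmas 4 and 5,
$$N(G(\phi))^2\lesssim\rho\Big(1+\sum_ka_k\Big)\lesssim\rho .$$
Lemma 3 thus gives $G(\phi)=g+h$ with $g$ clustered, $\|h\|_E\lesssim\sqrt\rho$ and $|h|\lesssim\rho$.

Next, $DG$ is inverted away from the origin. For $\zeta=te^{\iota\theta}$, define a real-linear map on vectors $\xi=(\xi_*,\xi_0,\xi_1,\dots)$ by
$$X(\zeta)\xi=D\Phi(\zeta)\Big[e^{\iota\theta}\Big(\frac{\sqrt{\tau^2+t^2}}{t}\operatorname{Re}\xi_*+\iota\sum_{k\ge0}\chi_k(t)\operatorname{Im}\big(e^{-\iota\nu_k\theta}\xi_k\big)\Big)\Big],$$
with $X(\zeta)=0$ for $t\le2\tau$. As $\sum_{k\ge0}\chi_k(t)^2=1$ for $t\ge\tau$, (14) shows that
$$X(\zeta)DG(\zeta)=D\Phi(\zeta)\quad\text{for all }\zeta.\tag{15}$$
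For $t\ge2\tau$, all factors in $X$ are bounded. Their derivatives are $\lesssim1/t$, except for that of $e^{-\iota\nu_k\theta}$, which has norm $\nu_k/t\lesssim(t/\tau)^{1/4}/t$ on the support of $\chi_k$. Hence
$$\|X\|\lesssim1,\qquad\|DX(\zeta)\|\lesssim\kappa(|\zeta|),\qquad\kappa(t):=\tau^{-1}(1+t/\tau)^{-3/4}.$$
Summing the first estimate of Lemma 4 over dyadic levels gives
$$\int\kappa(p)^2|\phi'|^2\lesssim\tau^{-2}\sum_{k\ge0}2^{-3k/2}\,2^k\tau\lesssim\tau^{-1}.\tag{16}$$

Now define
$$\tilde\phi=\Phi(y)+X(y)\big(g-G(y)\big).$$
This function is clustered, since it is a pointwise function of the clustered functions $y$ and $g$. By (15), $\Phi(\phi)'=X(\phi)G(\phi)'$ and $\tilde\phi'=X(y)g'+X(y)'(g-G(y))$. Therefore
$$(\Phi(\phi)-\tilde\phi)'=\big(X(\phi)-X(y)\big)G(\phi)'+X(y)h'-X(y)'\big(g-G(y)\big).$$
Since $|f|\le\tau$, it holds that $\kappa(|\zeta|)\le2\kappa(p)$ on the segment from $\phi$ to $y$. Also, $|g-G(y)|\le|h|+|G(\phi)-G(y)|\lesssim\varepsilon$. Thus
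$$|(\Phi(\phi)-\tilde\phi)'|\lesssim\varepsilon\,\kappa(p)\,(|\phi'|+|f'|)+|h'| .$$
Moreover, $\|\phi-\Phi(\phi)\|_E^2\lesssim\int_{p\le3\tau}|\phi'|^2\lesssim\tau$. With (16) and $\kappa\le1/\tau$, this gives
$$N\le\|\phi-\tilde\phi\|_E\lesssim\sqrt\tau+\frac{\varepsilon}{\sqrt\tau}+\frac{\varepsilon N}{\tau}+\sqrt\rho .$$

Finally, as $\rho\le\varepsilon\le\tau$, there is a universal $c\ge1$ such that $N\le c(\sqrt\tau+\varepsilon N/\tau)$ for all $\tau\ge\varepsilon$. The choice $\tau=2c\varepsilon$ yields $N^2\le8c^3(\sqrt\rho\,N+\rho)$, and hence $N\lesssim\sqrt\rho$. ∎

### D. The error bound

The main result can now be proven.

**Theorem 7.** There is a universal constant $c_*$ with the following property. Consider any network (1)–(2) satisfying Assumption 1, any partition, and any $\sigma\ge0$ with $R\succcurlyeq\sigma BB^{\mathrm T}$. Then
$$\mathcal E\le c_*\,\rho(\sigma).$$
If $A+\sigma BC$ has an eigenvalue on the imaginary axis, then also $\mathcal E\ge\rho(\sigma)$. In particular, $\mathcal E\le c_*\delta$ for all subsystems (1), and
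$$\delta/4\le\mathcal E\le c_*\delta\qquad\text{if $A$ is not Hurwitz.}$$

*Proof.* By Lemmas 1 and 2, it suffices to show that $|\Delta_{ij}(\sigma+\iota\omega)|\lesssim\rho(\sigma)$ for $\omega>0$. By continuity, it may be assumed that $\sigma>0$. As in the elliptic projection method [14], the static projection of $\phi$ is the starting point.

Take $y$, $f$ and $\varepsilon$ as in the proof of Lemma 6, and now set $\tau=\varepsilon$. By that lemma, $\tau\lesssim\rho$. Let
$$d=\phi-\Phi(y)=f+\big(y-\Phi(y)\big).$$
The map $\zeta-\Phi(\zeta)$ has a universally bounded derivative and vanishes for $|\zeta|\ge3\tau$. Thus $|d'|\lesssim|f'|+1_{\{p\le4\tau\}}|\phi'|$, and Lemmas 4 and 6 give $\|d\|_E^2\lesssim\rho$.

Furthermore, $|d|\le4\tau$, and $d=\phi$ wherever $p\le\tau$. Hence $|d|\le4\min\{p,\tau\}$. By (11) and (12),
$$\omega\sum_im_i|d_i|^2\lesssim\sum_{k\in\mathbb Z}2^{-|k|}\tau\;\omega\sum_im_ip_i\chi_k(p_i)\lesssim\tau .$$
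Define $\|g\|_\omega^2=g^*(K+\omega M)g$ on $\mathbb C^n$. Affine interpolation does not increase $\|\cdot\|_E$, so the vertex values of $d$ form, for each $r$, a vector $d^r$ with
$$Z(\sigma+\iota\omega)e_r-d^r\in\operatorname{im}V,\qquad\|d^r\|_\omega^2\lesssim\rho .$$

The proof is completed as in Céa's lemma. The matrix $P=K+\iota\omega M$ is complex symmetric and satisfies $|h^{\mathrm T}Pg|\le\|h\|_\omega\|g\|_\omega$ and $\|g\|_\omega^2\le\sqrt2\,|g^*Pg|$. The vector $g=\Delta(\sigma+\iota\omega)e_j$ satisfies $V^{\mathrm T}Pg=0$ and $g-d^j\in\operatorname{im}V$. Thus $g^*Pg=(d^j)^*Pg$, so that $\|g\|_\omega\le\sqrt2\|d^j\|_\omega$. Consequently,
$$|\Delta_{ij}(\sigma+\iota\omega)|=|(P^{-1}e_i)^{\mathrm T}Pg|=|(d^i)^{\mathrm T}Pg|\le\sqrt2\,\|d^i\|_\omega\|d^j\|_\omega\lesssim\rho .\qquad∎$$

*Remark 1.* The case in which $A$ is not Hurwitz is the one in which the subsystems can synchronize to a trajectory that does not decay. In that case, up to universal constants, $\mathcal E$ depends neither on the subsystem nor on $M$. The stable room model of [2] satisfies both hypotheses with $\sigma=1/R_{\rm out}$, since $A+\sigma BC$ then describes an insulated room and is singular. For that model, $\rho(\sigma)$ is the actual steady-state error. ◁

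*Remark 2.* By (5) and continuity, $\rho(\sigma)$ cannot increase when a partition is refined. Under both hypotheses of Theorem 7, every intermediate model of a multi-step reduction therefore has an error at most $c_*$ times that of the final model. ◁

## V. Trees and near-optimal clustering

In the setting of [2], explicit constants are available. Let the graph be a tree and let every cluster be connected. If $\mathcal S$ is the set of edges inside clusters, then
$$\delta=\max_{\text{paths }\mathcal P}\ \sum_{l\in\mathcal S\cap\mathcal P}1/w_l .\tag{17}$$

**Theorem 8.** For a tree satisfying Assumption 1 and a partition into connected clusters, $\mathcal E\le\delta\le4\rho(0)$ for all subsystems (1).

*Proof.* Let $E$ be an oriented incidence matrix and let $\omega>0$. For a diagonal matrix $D\succcurlyeq0$ of edge resistances, consider the potentials $\phi$ and currents $\beta$ in
$$\iota\omega M\phi+E\beta=e_r,\qquad E^{\mathrm T}\phi=D\beta .\tag{18}$$
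Root the tree at $r$ and define admittances, starting from the leaves, by
$$Y_i=\iota\omega m_i+\sum_{l}\tilde Y_l,\qquad \tilde Y_l=(D_{ll}+1/Y_{j})^{-1}.$$
Here, $l$ ranges over the edges from $i$ to its children $j$. All these numbers lie in the closed first quadrant and have positive imaginary part. Equations (18) are solved by letting the current that enters $i$ pass to edge $l$ with the factor $\tilde Y_l/Y_i$.

Numbers in one quadrant have nonnegative inner products, so $\sum_l|\tilde Y_l/Y_i|^2\le1$. Consider a random path from $r$ that leaves $i$ through $l$ with probability $|\tilde Y_l/Y_i|^2$ and otherwise stops. It contains edge $l$ with probability $|\beta_l|^2$. By (17),
$$\sum_{l\in\mathcal S}|\beta_l|^2/w_l\le\delta\qquad\text{for every }D\text{ and }r.\tag{19}$$

Let $(\phi,\beta)$ be this solution for $r=j$ and $D=\operatorname{diag}\{1/w_l\}$, so that $\phi=Z(\iota\omega)e_j$. Let $(\hat\phi,\hat\beta)$ be the solution for $r=i$ and the matrix $\hat D$ in which the entries in $\mathcal S$ are set to zero. Then $\hat\phi\in\operatorname{im}V$ and $V^{\mathrm T}E\hat\beta=V^{\mathrm T}L\hat\phi$, so $\hat\phi=\hat Z(\iota\omega)e_i$. As in Tellegen's theorem,
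$$\Delta_{ij}(\iota\omega)=\phi_i-\hat\phi_j=\phi^{\mathrm T}E\hat\beta-\hat\phi^{\mathrm T}E\beta=\sum_{l\in\mathcal S}\beta_l\hat\beta_l/w_l .$$
By (19) and the Cauchy–Schwarz inequality, its modulus is at most $\delta$. Lemmas 1 and 2 complete the proof. ∎

The choice of clusters thereby becomes a problem on tree metrics.

**Theorem 9.** Consider a tree satisfying Assumption 1 with rational weights, and let $k\ge1$. A partition into at most $k$ connected clusters can be computed in polynomial time such that, for every subsystem (1) with $A$ not Hurwitz, its error $\mathcal E$ is at most 4 times that of any other such partition.

*Proof.* Given a tree with edge lengths and a number $b\ge0$, the algorithm of [1, Theorem 5] finds in time $O(n^3)$ a largest set of edges whose contraction shortens no distance by more than $b$. Apply it to the lengths $1/w_l$. Every value of $\delta$ is an integer divided by their common denominator, so binary search on $b$ finds a set of at least $n-k$ edges that minimizes (17). For any competing partition, with resistance drop $\delta'$ and error $\mathcal E'$, Theorems 7 and 8 give $\mathcal E\le\delta\le\delta'\le4\mathcal E'$. ∎

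## VI. Illustrative examples

In Examples B–D the subsystems are single integrators, so that $T-\hat T=\Delta$.

### A. Comparison with the Gramian bound

Take a star with $d\ge2$ leaves, unit weights, $M=I$, and input and output at the centre, and merge all vertices. Theorem 8 bounds the error by 2.

The bound of [3] (see [5, Theorem 4]) is $2\sum_l(L_{\rm e}^{-1})_{ll}\sqrt{\pi_l^{\rm c}\pi_l^{\rm o}}$, where the edge Laplacian is $L_{\rm e}=I+\mathbf 1\mathbf 1^{\mathrm T}$. The diagonal entries of the Gramian inequalities in [2] force $\pi_l^{\rm c},\pi_l^{\rm o}\ge1/4$, so this bound is at least $d/4$. It does, however, use the location of the inputs and outputs, which $\delta$ ignores.

### B. The factor 4 is sharp

Take a path with $M=\operatorname{diag}\{t^2,1/t,t,t^2\}$ and weights $(1/t,1,1/t)$, and merge vertices 2 and 3. Then $\delta=1$. The vectors in the proof of Lemma 1 take two values at distance 1, with asymptotically equal masses. Hence $\rho(0)\to1/4$ as $t\to\infty$.

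On the other hand, $Z_{22}(1)\to1$ and $\hat Z_{22}(1)\le1/t$, so $\mathcal E\to1$. Both inequalities of Theorem 8 are thus sharp, and $c_*\ge4$.

If vertex 4 is removed, then $\Delta_{22}(0)\to0$ while still $\Delta_{22}(1)\to1$. The maximum over vertices in $\rho$ therefore cannot be replaced by the entry of interest.

### C. General projections

Take a path with $n\ge3$ and $m_i=w_{i,i+1}=\epsilon^{-i}$. For a nonconstant $f\in\{0,1\}^n$ with $f_1=0$, let $V$ in (4) be a basis of the hyperplane $\{g:f^{\mathrm T}Lg=0\}$, which contains $\mathbf 1$. Then
$$\Delta=\frac{ZLf\,(ZLf)^{\mathrm T}}{f^{\mathrm T}LZLf},\qquad ZLf=f-\lambda ZMf .$$
On the closed right-half plane, the denominator has modulus at most $f^{\mathrm T}Lf$, with equality at $\lambda=0$. At $\lambda=0$, the entries of $ZLf$ lie in $[-1,1]$. Hence $|\Delta_{11}(\lambda)|\ge|\mu f|^2\rho(0)$, where $\mu$ is the first row of $\lambda ZM$.

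As $\epsilon\to0$, $\mu_i\to\lambda(1+\lambda)^{-i}$ for $i<n$. For $\lambda=\iota/\sqrt n$, these limits have modulus at least $(en)^{-1/2}$. At least $(n-2)/4$ of those with $1<i<n$ lie in one quadrant; let $f$ be the indicator of their indices. For small $\epsilon$, this gives
$$\mathcal E\ge\frac{(n-2)^2}{90n}\,\rho(0).$$
Theorem 7 thus fails for general Galerkin projections, even on a path.

### D. A non-reversible network

Let $L$ be the Laplacian of a directed cycle of even length $n$ with unit weights, let $M=I$, and merge consecutive pairs. The entries of $Z$ are
$$\frac{(1+\lambda)^{-d-1}}{1-(1+\lambda)^{-n}}=\frac1{n\lambda}+\frac{n-1-2d}{2n}+O(\lambda),\qquad 0\le d<n .$$
Those of $\hat Z$ follow by replacing $(n,\lambda)$ with $(n/2,2\lambda)$. Hence $|\Delta_{ij}(0)|\le1$ for all $i,j$.

At $\lambda=2\pi\iota/n$, however, $1-(1+\lambda)^{-n}=2\pi^2/n+O(n^{-2})$. It follows that $\Delta_{11}(\lambda)=n/(4\pi^2)+O(1)$, so reversibility cannot be dropped.

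## VII. Conclusions

In reversible networks of identical passive subsystems, the largest vertex-to-vertex clustering error exceeds a static error by at most a universal factor. For subsystems that are not asymptotically stable, it is equivalent to the resistance drop, which on trees leads to provably near-optimal connected clusters. The constant that the proof gives for general graphs is large and has not been evaluated. Its best value, which is at least 4, remains open.
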